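# Quadratic Variation and Critical Exponents of an Interior Point Continuous Trajectory for Box Constrained Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interior trajectories of $dx/dt=-[x(1-x)]^{2\gamma}(Qx+c)$ are known to converge to solutions of box constrained convex quadratic programs in $R^n$ for every $\gamma\ge\frac12$. We ask how much of this convergence is independent of $n$. For starting points at a fixed distance from the bounds, we estimate the quadratic variation of the trajectory in the mean square norm. For $\gamma<1$ the estimate is independent of $n$, $Q$ and $c$. For $1\le\gamma<\frac32$ and $\|Q\|\le1$, it depends on the problem only through an average involving the margins of strict complementarity. The estimate is false for $\gamma\ge\frac32$. For problems in $L^2$ with bounded $Q$ and uniformly interior starting points, we determine exactly which exponents guarantee convergence: $\gamma<1$ in general, $\gamma\le1$ under strict complementarity, and $\gamma\le\frac32$ under uniform strict complementarity. Outside each range there is a trajectory without a weak limit.

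**Key words:** *convex quadratic programming, interior point method, quadratic variation, strict complementarity*

**Mathematics Subject Classification:** *90C20, 90C48, 90C51, 37N40*

## 1 Introduction

Let $(\Omega,\mu)$ be a probability space. We consider the problem

$$\min\ q(x)=\tfrac12\langle Qx,x\rangle+\langle c,x\rangle\quad\text{s.t.}\quad x\in K=\{x\in L^2(\mu):0\le x\le1\},\tag{P}$$

where $c\in L^2$ and $Q$ is bounded, self-adjoint and positive semi-definite. The uniform measure on $n$ points gives box constrained quadratic programming in $R^n$ with the mean square norm. Lebesgue measure gives the control and inverse problems whose discretizations are such programs.

Starting from a search direction of Tseng, Bomze and Schachinger [12], Yue, Liao and Qian [14] proposed the system

$$\frac{dx}{dt}=-[x(1-x)]^{2\gamma}(Qx+c),\qquad x(0)=x^0,\qquad\gamma\ge\tfrac12,\tag{1.1}$$

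with pointwise products. They proved that in $R^n$ every interior trajectory converges to an optimal solution, whatever the value of $\gamma$. Their proof uses compactness and first integrals in place of a Lyapunov function, and does not say how much the trajectory moves before it settles.

We ask whether this motion stays bounded as $n$ grows. Length is not a suitable measure: already for $Q=0$ the coordinates can move one after another, giving a length of order $\sqrt n$. We use the quadratic variation

$$\mathcal V=\sup_{0\le t_0<\dots<t_m}\ \sum_{k=0}^{m-1}\|x(t_{k+1})-x(t_k)\|^2.$$

The closest earlier work is of three kinds.

(i) System (1.1) is a Hessian Riemannian gradient flow [1]. For $\gamma<1$ the Bregman distance to a solution is a Lyapunov function. For $\gamma\ge1$ it is infinite when a bound is active. For logarithmic barriers, De Marchi, Malitsky and Taylor [8] obtain the rate $O(\ln t/t)$ for objective values. Convergence of iterates for the entropy is studied in [6], and a nonconvergent flow for a specially built metric is given in [3]. These results are finite dimensional.

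(ii) In Hilbert space, the ordinary gradient flow of a convex function with a minimizer converges weakly [4], but not always strongly [2]. Landweber-type methods for solvable equations converge strongly when a uniformly convex penalty is finite at a solution [11], by an argument going back to [9]. See [5] for the entropy. Our proof for $\gamma<1$ adapts that argument.

(iii) Winkler [13] studied a class of equations containing $u_t=u^p(\Delta u+\lambda_1u)$ with zero boundary values. This is an analogue of (1.1) with one particular unbounded operator and $p=2\gamma$. Its solutions stabilize for $p<3$ and can oscillate for $p\ge3$.

To describe our results, let $S$ be the optimal set of (P). The function $s=Qz+c$ is the same for all $z\in S$. Define the *complementarity margin* $\rho_z$ and the number $I(z)$ by

$$\rho_z=\min\{z,1-z\}+\min\{|s|,1\},\qquad I(z)=\int w_\gamma(\rho_z)\,d\mu,$$

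$$w_\gamma(\rho)=\begin{cases}1,&\gamma<1,\\1+\ln(1/\rho),&\gamma=1,\\\rho^{2-2\gamma},&\gamma>1.\end{cases}$$

We call (P) *strictly complementary* if $\rho_z>0$ a.e. for some $z\in S$, and *uniformly* so if some $\rho_z$ has a positive lower bound. It has *order* $\kappa\in[0,\infty)$ if $\mu\{\rho_z\le\epsilon\}=O(\epsilon^\kappa)$ as $\epsilon\to0$ for some $z\in S$. Conditions of this type are used in bang-bang control [7]. Every problem has order 0, and Winkler's equation corresponds formally to order 1.

For uniformly interior $x^0$, we (a) construct a Lyapunov function that is finite whenever $\gamma<\frac32$ and $I(z)<\infty$; (b) prove $\mathcal V\le C\,I(z)$ for $\gamma<\frac32$ and $\|Q\|\le1$, with $C$ independent of the problem; (c) prove strong convergence at $\gamma=1$ under strict complementarity, and at $\gamma=\frac32$ under uniform strict complementarity; and (d) show that these ranges are exact. In particular, convergence holds for all problems of order $\kappa$ if and only if $2\gamma<2+\min\{\kappa,1\}$.

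Section 2 contains (a) and (b), Section 3 contains (c), and Section 4 contains (d). Section 5 concludes.

We write $p=2\gamma$ and omit $d\mu$. The words strong and weak refer to the topologies of $L^2$, which differs from their use in [14].

## 2 A Dimension-Free Bound for the Quadratic Variation

The following assumption holds in Sections 2 and 3.

**Assumption 2.1.** *$\|Q\|\le1$, and $\delta_0\le x^0\le1-\delta_0$ for some $\delta_0>0$.*

The first part is a normalization, since multiplying $q$ by a positive number only rescales time. Unless stated otherwise, $C$ denotes constants depending only on $\gamma$ and $\delta_0$.

### 2.1 Existence and weak cluster points of trajectory (1.1)

Define $h$ by $h''(u)=[u(1-u)]^{-p}$ and $h(\frac12)=h'(\frac12)=0$. Extend it to $[0,1]$ by its limits, which may be $+\infty$. Put

$$D(a,u)=h(a)-h(u)-h'(u)(a-u)=\int_a^u(v-a)h''(v)\,dv.$$

The inverse $\phi:R\to(0,1)$ of $h'$ satisfies $0<\phi'\le\phi^p\le1$. As in [1], set $y=h'(x)$ and $y^0=h'(x^0)$. Then (1.1) becomes

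$$\dot y=-(Q\phi(y)+c).\tag{2.1}$$

This equation is globally Lipschitz in $L^2$. Its unique solution defines the trajectory $x=\phi(y)$ on $[0,\infty)$. We use a representative that is locally absolutely continuous in $t$ at almost every point of $\Omega$. Differentiation under the integrals below then follows from the scalar chain rule and Fubini's theorem.

For $p>1$, integrating $h''$ between $\phi(\eta)$ and $x^0$ gives

$$(y^0-\eta)\phi(\eta)^{p-1}\le C,\qquad(\eta-y^0)(1-\phi(\eta))^{p-1}\le C\qquad(\eta\in R).\tag{2.2}$$

The set $S$ is nonempty, convex and weakly compact. Let $A=Q^{1/2}$ and $z\in S$. In the identity

$$q(x)-q(z)=\langle s,x-z\rangle+\tfrac12\|A(x-z)\|^2,$$

both terms are nonnegative on $K$. Hence $Az$ and $s$ do not depend on $z\in S$. Replacing $x$ by $1-x$ on $\{s<0\}$ preserves the form of (P) and (1.1), so we assume $s\ge0$. Let $B=\{s=0\}$ and $N=\{s>0\}$. Every optimal solution vanishes on $N$.

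Along the trajectory, define

$$e=q(x)-q(z),\quad r=A(x-z),\quad g=Ar,\quad\lambda(t)=\int_0^tr\,d\tau,\quad\xi=A\lambda.$$

Then $\|g\|\le\|r\|$, $\|\xi\|\le\|\lambda\|$, and

$$\dot y=-(s+g),\qquad y=y^0-ts-\xi.\tag{2.3}$$

**Lemma 2.2.** *For every $\gamma\ge\frac12$, $e(t)$ decreases to 0. All weak cluster points of $x(t)$ lie in $S$, and $\int_Nx(t)^2\to0$.*

*Proof.* The argument is standard [1]. We have $\dot e=-\int\phi'(y)(s+g)^2\le0$. For $a=(1-\eta)z+\eta/2$ with $0<\eta<1$,

$$\frac d{dt}\int D(a,x)=-\langle Qx+c,x-a\rangle\le q(a)-q(x).$$

Thus $t\,(q(x(t))-q(a))\le\int D(a,x^0)<\infty$. Let $t\to\infty$ and then $\eta\to0$. The remaining claims follow from the weak lower semicontinuity of $q$ and from $x^2\le x$. □

### 2.2 A Lyapunov function for trajectory (1.1)

In this subsection $p<3$, $I(z)<\infty$ and $\rho=\rho_z$. At each point of $\Omega$, define for $a,u\in[0,1]$

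$$m(u)=\begin{cases}\dfrac{u^2}{u+\rho}&\text{on }N,\text{ if }p\ge2,\\[2mm]u-z&\text{otherwise,}\end{cases}\qquad G(a,u)=\int_a^u(m(v)-m(a))h''(v)\,dv.$$

In the second case $G=D$. Write $m_t=m(x(t))$ and

$$V(t)=\int G(z,x(t)),\qquad R(t)=\sup_{\tau\ge t}\|r(\tau)\|^2.$$

**Lemma 2.3.** *$G(a,u)\ge\frac14(u-a)^2$ and $V(0)\le C\,I(z)$.*

*Proof.* In the first case of the definition,

$$\frac{m(v)-m(a)}{v-a}=\frac{va+\rho(v+a)}{(v+\rho)(a+\rho)}\ge\frac v{v+\rho}\ge\frac v2.$$

In the second case the quotient is 1. Since $vh''(v)\ge1$, the first claim follows.

In the first case, $p<3$ gives

$$G(0,x^0)\le C\Big(\rho^{-1}\int_0^\rho v^{2-p}dv+\int_\rho^1v^{1-p}dv\Big)\le Cw_\gamma(\rho).$$

In the second case, if $z\le x^0$, then $G(z,x^0)\le C\int_z^1v^{1-p}dv\le Cw_\gamma(\rho)$. The case $z>x^0$ is symmetric. □

**Theorem 2.4.** *We have*

$$\dot V\le-\tfrac12\|r\|^2-\tfrac12\langle s,m_t\rangle\le0,\tag{2.4}$$

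*and for $0\le u<t$,*

$$\int G(x(t),x(u))\le V(u)-V(t)+\tfrac32\int_u^tR(\tau)\,d\tau.\tag{2.5}$$

*Proof.* Let $d_t=x(t)-z-m_t$. At each point $d_t$ equals either 0 or $x\rho/(x+\rho)$, and in the latter case $\rho\le s$. Hence $d_t^2\le sm_t$. For all $\tau,t\ge0$ we obtain

$$\begin{aligned}\langle s+g(\tau),m_t\rangle&=\langle s,m_t\rangle+\langle r(\tau),r(t)\rangle-\langle g(\tau),d_t\rangle\\&\ge\tfrac12\langle s,m_t\rangle+\langle r(\tau),r(t)\rangle-\tfrac12\|r(\tau)\|^2.\end{aligned}\tag{2.6}$$

For fixed $a$, we have $\frac d{d\tau}G(a,x(\tau))=-(m_\tau-m(a))(s+g(\tau))$. Taking $a=z$ gives $\dot V=-\langle s+g(t),m_t\rangle$, so (2.4) is (2.6) with $\tau=t$. Taking $a=x(t)$ gives

$$\int G(x(t),x(u))=V(u)-V(t)-\int_u^t\langle s+g(\tau),m_t\rangle\,d\tau.$$

For $\tau\le t$, the right side of (2.6) is at least $-\frac32R(\tau)$. □

### 2.3 Decay of the residual along trajectory (1.1)

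It remains to integrate $R$. For $p\ge2$ the monotone function $e$ need not be integrable, while the integrable function $\|r\|^2$ need not be monotone. The next lemma replaces monotonicity.

**Lemma 2.5.** *Let $p\ge2$ and $F(t)=\|r\|^2+t^{-2}\|\lambda\|^2+\int_Nx\min\{x,s\}$. Then*

$$t^2\|r(t)\|^2\le C\int_0^t\tau F(\tau)\,d\tau.$$

*Proof.* Put

$$\chi=\phi(y^0-ts/2),\qquad\Gamma=|g|+2|\xi|/t,\qquad E=\tfrac12\|r\|^2+\int s\,(x-\chi)_+.$$

By (2.2), $ts\chi^{p-1}\le C$. Let $N_t=N\cap\{x>\chi\}$. On $N_t$, (2.3) gives $s\le\Gamma$. For almost every $t$,

$$\dot E=\int_{B\cup N_t}(g+s)\dot x+\int_{N\setminus N_t}g\dot x-\int_{N_t}s\dot\chi.$$

The first integrand is nonpositive. On $N\setminus N_t$ we have $x\le\chi$, so

$$tg\dot x=-t\phi'(y)\,g(g+s)\le tx^ps\min\{|g|,s\}\le Cx\min\{\Gamma,s\}.$$

On $N_t$,

$$-ts\dot\chi\le\tfrac12ts^2\chi^p\le Csx=Cx\min\{\Gamma,s\}.$$

Also $s(x-\chi)_+\le x\min\{\Gamma,s\}$. Considering $x\le\Gamma$ and $x>\Gamma$ separately, we find

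$$x\min\{\Gamma,s\}\le\Gamma^2+x\min\{x,s\}.$$

Therefore $E\le CF$ and $t\dot E\le CF$. Now integrate $\frac d{dt}(t^2E)\le CtF$. □

**Lemma 2.6** (Hardy's inequality [10, Theorem 327]). *If $f\in L^2(0,\infty)$, then $\int_0^\infty\big(t^{-1}\int_0^tf\big)^2dt\le4\int_0^\infty f^2$.*

**Corollary 2.7.** *If $p<3$ and $I(z)<\infty$, then $\int_0^\infty R\le CV(0)$.*

*Proof.* By (2.4), $\int_0^\infty(\|r\|^2+\langle s,m_t\rangle)\,dt\le2V(0)$. If $p<2$, then $e=\langle s,m_t\rangle+\frac12\|r\|^2$, and $R\le2e$ by Lemma 2.2. This proves the claim for $p<2$.

If $p\ge2$, then $x\min\{x,s\}=x\min\{x,\rho\}\le2sm_t$ on $N$. With Lemma 2.6, this gives $\int_0^\infty F\le CV(0)$. By Lemma 2.5,

$$R(u)\le C\int_0^\infty\frac{\tau F(\tau)}{\max\{u,\tau\}^2}\,d\tau.$$

Integrate in $u$, using $\int_0^\infty\tau\max\{u,\tau\}^{-2}du=2$. □

### 2.4 Quadratic variation and strong convergence of trajectory (1.1)

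Let $H(x)=\int_BD(x,x^0)$. This functional is weakly lower semicontinuous on $K$ and strongly convex in $x|_B$. If it is finite somewhere on $S$, it has a unique minimizer on $S$.

**Theorem 2.8.** *Let $\frac12\le\gamma<\frac32$ and let Assumption 2.1 hold. Then for every $z\in S$,*

$$\mathcal V\le C(\gamma,\delta_0)\,I(z).\tag{2.7}$$

*If $I(z)<\infty$ for some $z\in S$, then $x(t)$ converges strongly to the minimizer of $H$ on $S$.*

*Proof.* We may assume $I(z)<\infty$. Sum (2.5) over the intervals of a partition, and apply Lemma 2.3 and Corollary 2.7. This proves (2.7).

A curve with $\mathcal V<\infty$ is Cauchy as $t\to\infty$. By Lemma 2.2 its limit $x^*$ lies in $S$. Letting $t\to\infty$ in (2.5), Fatou's lemma gives

$$\int_BD(x^*,x(u))\le V(u)-V(\infty)+\tfrac32\int_u^\infty R.$$

The right side is finite and tends to 0 as $u\to\infty$. If $z'\in S$ and $H(z')<\infty$, then $\langle\xi,z'-x^*\rangle=\langle\lambda,Az'-Ax^*\rangle=0$. Hence

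$$H(z')-H(x^*)=\int_BD(z',x(u))-\int_BD(x^*,x(u)).$$

Letting $u\to\infty$ shows that $H(z')\ge H(x^*)$. □

**Corollary 2.9.** *Let $\frac12\le\gamma<1$ and $\delta_0\le x^0\le1-\delta_0$. For any problem (P), there are at most $C\eta^{-2}$ disjoint time intervals across which $x$ changes by at least $\eta$ in norm. In $R^n$, the trajectory comes within $\frac14$, in the maximum norm, of at most $Cn$ of the $2^n$ vertices of the box.*

*Proof.* Here $I(z)=1$, and $\mathcal V$ is unchanged by rescaling time. Points within $\frac14$ of different vertices have squared $L^2$ distance at least $1/(4n)$. □

## 3 Strong Convergence at the Two Borderline Exponents

Theorem 2.8 covers neither all strictly complementary problems at $\gamma=1$ nor any problem at $\gamma=\frac32$. For these cases we use the identity

$$\frac12\frac d{dt}\|\lambda\|^2=\langle\lambda,r\rangle=\int_N\xi x-J,\qquad J(t)=\int_B(y-y^0)(x-z).\tag{3.1}$$

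It shows in particular that $J$ does not depend on the choice of $z\in S$.

### 3.1 Trajectory (1.1) with $\gamma=1$

For $p=2$, (2.2) implies

$$(\eta-y^0)(\phi(\eta)-a)\ge|\eta-y^0|\min\{a,1-a\}-C\qquad(\eta\in R,\ 0\le a\le1).\tag{3.2}$$

The next lemma needs no complementarity. For quadratic objectives on a box, it removes the logarithm from the rate in [8].

**Lemma 3.1.** *If $\gamma=1$, then $\|\lambda(t)\|^2\le Ct$ and $e(t)\le C/t$.*

*Proof.* By (2.3) and (3.2), $\xi(x-z)\le C$ pointwise. So $\langle\lambda,r\rangle\le C$, which gives the first bound.

Let $\psi(\eta)=\int_{y^0}^\eta(\phi(v)-z)\,dv$ and $\Psi(t)=\int\psi(y(t))$. Then $-\dot\Psi=\langle s+g,x-z\rangle\ge e$. Fix $T$ and put $y_a=y^0+a(y(T)-y^0)$. By (3.2), $\frac d{da}\psi(y_a)\ge-C/a$. Hence for $0<t\le T$,

$$\psi(y_{t/T})\le\psi(y(T))+C\ln(T/t).$$

By convexity, $\psi(y(t))\le\psi(y_{t/T})+(x(t)-z)(y(t)-y_{t/T})$. Since $y(t)-y_{t/T}=\frac tT\xi(T)-\xi(t)$, we get

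$$\Psi(t)-\Psi(T)\le C\ln(T/t)-\langle r(t),\lambda(t)\rangle+\tfrac tT\langle r(t),\lambda(T)\rangle.$$

Integration over $[0,T]$ yields

$$\frac{T^2}2e(T)\le\int_0^T(\Psi(t)-\Psi(T))\,dt\le CT+\Big\langle\lambda(T)-\frac1T\int_0^T\lambda\,dt,\ \lambda(T)\Big\rangle\le CT.\qquad\square$$

**Theorem 3.2.** *If $\gamma=1$ and (P) is strictly complementary, then $x(t)$ converges strongly to an optimal solution.*

*Proof.* On $N\cap\{\xi>0\}$, (2.2) gives $\xi x\le C\xi/(ts+\xi)$. By Lemma 3.1, $\xi/t\to0$ in $L^2$. Bounded convergence in measure gives $\limsup\int_N\xi x\le0$, and so

$$J+\langle\lambda,r\rangle\le o(1).\tag{3.3}$$

Lemma 3.1 also shows that $\langle\lambda,r\rangle$ is bounded, so $J$ is bounded above. Choose $z$ with $\rho_z>0$ a.e. By (3.2), $\int_B\rho_z|h'(x(t))|$ is bounded.

Suppose $t_k\to\infty$ and $x(t_k)\rightharpoonup\bar x$, so that $\bar x\in S$. The function $|h'|$ is convex and is infinite at 0 and 1. Weak lower semicontinuity therefore gives $0<\bar x<1$ a.e. on $B$.

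Now write $J$ with $\bar x$ in place of $z$. On $B_j=B\cap\{|h'(\bar x)|\le j\}$, its integrand is at least

$$(x-\bar x)^2+(h'(\bar x)-y^0)(x-\bar x).$$

On $B\setminus B_j$ it is at least $-C$. Letting $k\to\infty$ and then $j\to\infty$, we obtain

$$J(t_k)\ge\int_B(x(t_k)-\bar x)^2-o(1).\tag{3.4}$$

Since $K$ is weakly compact, it follows that $\liminf_{t\to\infty}J\ge0$. By (3.1) and (3.3), $\|\lambda\|^2=o(t)$. As $\|r\|^2\le C/t$, we get $\langle\lambda,r\rangle\to0$, and then $J\to0$ by (3.3).

By (3.4) and Lemma 2.2, $x(t_k)\to\bar x$ strongly. Fatou's lemma, applicable by (3.2), gives

$$\int_B(h'(\bar x)-y^0)(\bar x-z')\le0\qquad\text{for all }z'\in S.$$

If $\hat x$ is another cluster point, adding the two corresponding inequalities gives $\int_B(h'(\bar x)-h'(\hat x))(\bar x-\hat x)\le0$. Hence $\hat x=\bar x$. □

### 3.2 Trajectory (1.1) with $\gamma=\frac32$

For $p=3$ we have

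$$\phi(\eta)\sim(-2\eta)^{-1/2}\qquad(\eta\to-\infty).\tag{3.5}$$

The active variables can thus contribute a term of order $\sqrt t$ to $\lambda$, which we first subtract. Constants in this subsection may depend on the problem.

**Theorem 3.3.** *If $\gamma=\frac32$ and (P) is uniformly strictly complementary, then $x(t)$ converges strongly to the minimizer $x^*$ of $H$ on $S$.*

*Proof.* Choose $z\in S$ with $\rho_z\ge\delta>0$. Then $H(z)<\infty$, so $x^*$ exists. By Lemma 2.2,

$$\liminf H(x(t))\ge H(x^*).\tag{3.6}$$

*Step 1: the leading term of $\lambda$.* Let $f=(2s)^{-1/2}$ on $N$ and $f=0$ on $B$. Write $Af=f_1+\ell/2$, where $f_1$ lies in the closure of $AL^2(B)$ and $\ell$ is orthogonal to this space. Then $A\ell=0$ on $B$. Put

$$\zeta=\lambda-\sqrt t\,\ell,\qquad\tilde x=1_N\,\phi(y^0-ts-\sqrt t\,A\ell).$$

The set $\{|A\ell|>\delta\sqrt t/2\}$ has measure $o(1/t)$, since $A\ell\in L^2$. Outside it, $\sqrt t\,\tilde x$ is uniformly bounded by (2.2). Together with (3.5), this gives $\sqrt t\,\tilde x\to f$ in $L^2$. Hence for any $z'\in S$,

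$$\dot\zeta=A\big(1_B(x-z')\big)+A\big(1_N(x-\tilde x)\big)+t^{-1/2}(f_1+o(1)).$$

On $N$, monotonicity of $\phi$ gives $(A\zeta)(x-\tilde x)\le0$. On $B$, we have $A\zeta=y^0-y$.

Fix $0<\eta<1$. Choose $v\in L^\infty(B)$ with $\|f_1-Av\|<\eta$. Choose $z'=(1-a)x^*+az$, with $a>0$ so small that $H(z')<H(x^*)+\eta$. On $B$, $z'$ is bounded away from 0 and 1, so $H(z'-v/\sqrt t)\to H(z')$. By convexity of $H$, for large $t$,

$$\begin{aligned}\langle\zeta,\dot\zeta\rangle&\le\int_B(y-y^0)(z'-v/\sqrt t-x)+\eta\|\zeta\|/\sqrt t\\&\le H(x^*)-H(x)+\eta+\eta\|\zeta\|/\sqrt t.\end{aligned}\tag{3.7}$$

With (3.6), this gives $\frac d{dt}\|\zeta\|^2\le5\eta+\eta\|\zeta\|^2/t$ for large $t$. Thus $\limsup\|\zeta\|^2/t\le5\eta/(1-\eta)$. As $\eta$ is arbitrary, $\|\zeta\|=o(\sqrt t)$. In particular $\|\lambda\|^2\le Ct$.

*Step 2: the residual.* The set $\{|\xi|>\delta t/2\}$ has measure at most $C/t$. On the rest of $N$, (2.2) gives $x^2\le C/t$. Hence $\int_Nx^2\le C/t$.

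Let $U=\int_BD(z,x)=J+H(z)-H(x)$. By (3.1), $0\le U\le C-\frac12\frac d{dt}\|\lambda\|^2$, so $\int_0^tU\le Ct$. Moreover,

$$\dot U=-\|r\|^2+\int_Ngx\le-\tfrac12\|r\|^2+C/t.$$

Multiplying by $t$ and integrating gives $\int_0^t\tau\|r\|^2d\tau\le Ct$. Lemma 2.5 now yields $\|r\|^2\le C/t$.

*Step 3: convergence.* Since $\|\dot\zeta\|=O(t^{-1/2})$, we have $\langle\zeta,\dot\zeta\rangle\to0$. By (3.6) and (3.7), $H(x(t))\to H(x^*)$. Thus $x^*$ is the only weak cluster point. Finally,

$$\tfrac14\int_B(x-x^*)^2\le H(x)+H(x^*)-2H\big(\tfrac{x+x^*}2\big),$$

and the right side tends to 0 by weak lower semicontinuity. Convergence on $N$ follows from Lemma 2.2. □

## 4 Examples of Nonconvergence

In the examples below, variables that approach a bound slowly displace the free variables, each time in a new direction. We take $\Omega=[0,3]$ with Lebesgue measure and $x^0\equiv\frac14$. All operators will have norm at most 4. Normalizing $\mu$ and $Q$ affects neither convergence nor the complementarity classes.

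Let $v_1,v_2,\dots$ be the Rademacher functions on $[0,1]$, extended by 0. Let $\Omega_0=(1,2]$ and $\nu_0=1$. For $k\ge1$ let $\Omega_k=(2+2^{-k},\,2+2^{-k}+\nu_k]$, where $\nu_k\le2^{-k}$ is a power of $\frac12$. Put

$$a_k=\langle v_k,x\rangle,\qquad u_k=\frac1{\nu_k}\int_{\Omega_k}x,\qquad M=\int_0^1x-\frac14.$$

Suppose an objective depends on $x|_{[0,1]}$ only through $a=(a_1,\dots,a_k)$. Then its trajectory satisfies

$$y=y^0+\sum_{j\le k}\theta_jv_j\ \text{ on }[0,1],\qquad\dot\theta_j=-\partial q/\partial a_j,\qquad\theta(0)=0.$$

We write $|\theta|$ for the Euclidean norm.

**Lemma 4.1.** *(i) $a_j$ lies between 0 and $\theta_j$. (ii) There are $c_1,\delta_1>0$, depending only on $p$, such that $M\ge c_1|\theta|^2$ whenever $|\theta|\le\delta_1$. (iii) For fixed $k$, $a\to0$ implies $\theta\to0$.*

*Proof.* (i) With $Y=y-\theta_jv_j$, independence gives $a_j=\frac12\int_0^1[\phi(Y+\theta_j)-\phi(Y-\theta_j)]$. Now use $0<\phi'\le1$.

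(ii) We have $\phi''(y^0)>0$, and $\phi'''$ is bounded. The function $Z=\sum\theta_jv_j$ satisfies $\int Z=0$, $\int Z^2=|\theta|^2$ and $\int Z^4\le3|\theta|^4$. Taylor's formula gives $M=\frac12\phi''(y^0)|\theta|^2+O(|\theta|^3)$, uniformly in $k$.

(iii) The continuous function $a\cdot\theta/|\theta|$ is positive for $\theta\ne0$ and increases along rays. So $|a|$ has a positive lower bound outside each ball around $\theta=0$. □

**Lemma 4.2.** *Fix $0<\delta\le\delta_1$. Let convex quadratic objectives $q_0,q_1,\dots$ be chosen successively, with $q_k$ depending on $x|_{[0,1]}$ only through $a_1,\dots,a_k$. Suppose that, for any prescribed $\Delta_k>0$, the objective $q_k$ can be chosen so that*

*(H1) $\|\nabla q_k-\nabla q_{k-1}\|\le\Delta_k$ on $K$;*

*(H2) its trajectory has $|\theta(t)|\ge\delta$ for some $t\ge k$;*

*(H3) along its trajectory, $a_1,\dots,a_k\to0$.*

*Then the $\Delta_k$ can be chosen so that the quadratic variations of these trajectories tend to infinity and, if $\nabla q_k\to\nabla q$ on $K$, the trajectory of $q$ has no weak limit.*

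*Proof.* Let $4\eta=c_1\delta^2$. By (H2), (H3) and Lemma 4.1, there are times $t_k'>t_k\ge k$ at which the trajectory of $q_k$ has $M(t_k)\ge4\eta$ and $M(t_k')\le\eta$.

Let $Q_k$ be the Hessian of $q_k$. By Gronwall's inequality, changing $\nabla q_k$ by at most $\Delta$ on $K$ changes $y(t)$ by at most $\Delta te^{\|Q_k\|t}$ in norm. Choose the later $\Delta_j$ so that $\sum_{j>k}\Delta_j$ makes this bound at most $\eta$ on $[0,t_k']$. This imposes only finitely many upper bounds on each $\Delta_j$.

The trajectories of $q$ and of all $q_j$ with $j\ge k$ then have $M(t_k)\ge3\eta$ and $M(t_k')\le2\eta$. Since $M$ is a continuous affine functional and $t_k\to\infty$, both claims follow. □

Note that (H1) implies $|\dot\theta_k|\le\Delta_k$. We may assume $\Delta_k\le\delta/k$, so (H2) holds if $|\theta_k|$ reaches $\delta$ at all.

In each example $q$ and all $q_k$ have optimal value 0, attained at $z=\frac141_{[0,1]}$, with $s=c$. The trajectory is constant in space on each $\Omega_j$. Condition (H3) follows from $q_k(x(t))\to0$, which forces first $u_j\to0$ and then $a_j\to0$ for all the variables present in $q_k$.

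**Example 4.3** ($p\ge2$, no complementarity). Let $c=0$ and

$$q=\frac12\sum_{j\ge1}b_j^2(u_0-\epsilon_ja_j)^2,\qquad0<b_j\le2^{-j},\quad0<\epsilon_j\le\tfrac18.$$

Let $\hat q_k$ be the $k$th partial sum and $q_k=\hat q_k+\frac12b_{k+1}^2u_0^2$. Fix $b_1=\frac12$ and $\delta=\min\{\delta_1,\frac14\}$. At stage $k$ we choose $\epsilon_k$ and then $b_{k+1}$. Small values give (H1).

The trajectory of $\hat q_k$ has a first integral of the kind used in [14]:

$$y^0-h'(u_0)=\sum_{j\le k}\theta_j/\epsilon_j.$$

Suppose that $|\theta(t)|<2\delta$ for all $t\ge k$, and pass to a cluster point of $(\theta,u_0)$. There $0<u_0<1$ by the first integral, and $u_0=\epsilon_ja_j$ for all $j\le k$ by Lemma 2.2. In particular $u_0\le\frac18$. Since $h''(v)\ge v^{-2}$,

$$\tfrac12\le1-4u_0\le u_0\,(y^0-h'(u_0))=\sum_{j\le k}\theta_ja_j\le4\delta^2\le\tfrac14,$$

which is impossible. So $|\theta(t)|\ge2\delta$ for some $t\ge k$. By Gronwall's inequality, (H2) holds for $q_k$ when $b_{k+1}$ is small.

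In the next two examples, $c=0$ on $[0,1]$, $c=s_j$ on $\Omega_j$ for $j\ge1$, and $c=1$ elsewhere. We obtain $q_k$ by restricting the sums to $j\le k$ and putting $c=1$ on $\Omega_j$ for $j>k$.

**Example 4.4** ($p>2$, $p\ne3$). Let

$$q=\frac12\sum_{j\ge1}b_j^2(u_j-\epsilon_ja_j)^2+\langle c,x\rangle,$$

where $0<\epsilon_j<1$, $\epsilon_{j+1}\le\epsilon_j/2$, and

$$\begin{array}{llll}\nu_j=\epsilon_j^{p-2},&b_j=\sqrt{\nu_j},&s_j=\epsilon_j&\text{if }2<p<3,\\\nu_j=\epsilon_j^{(p-3)/2},&b_j=\nu_j,&s_j=1&\text{if }p>3.\end{array}$$

Stage $k$ changes the gradient by $O(\sqrt{\nu_k})$, so a small $\epsilon_k$ gives (H1). Along the trajectory of $q_k$,

$$\dot\theta_k=b_k^2\epsilon_k(u_k-\epsilon_ka_k),\qquad h'(u_k)=y^0-ts_k-\frac{\theta_k}{\nu_k\epsilon_k}.$$

Let $T=(b_k\epsilon_k)^{-2}$. In both cases $Ts_k=\epsilon_k^{1-p}$ and $(\nu_k\epsilon_k)^{-1}\le\epsilon_k^{1-p}$.

Suppose that $|\theta_k|<\delta\le1$ on $[0,T]$. Then $h'(u_k)\ge y^0-2\epsilon_k^{1-p}$ there. Since $h''(v)\ge v^{-p}$, this gives $u_k\ge c_2\epsilon_k$, with $c_2>0$ depending only on $p$. By Lemma 4.1(i), $\theta_k(T)\ge c_2-\delta$. This is a contradiction for $\delta=\min\{\delta_1,c_2/2,1\}$, so (H2) holds.

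For $2<p<3$ the problem is strictly complementary and has order $p-2$, because $\sum_{\epsilon_j\le\epsilon}\epsilon_j^{p-2}=O(\epsilon^{p-2})$. For $p>3$ it has $\rho_z\ge\frac14$.

**Example 4.5** ($p=3$). Let $\delta=\min\{\delta_1,\frac1{16}\}$ and

$$q=\frac12\Big(u_0-\sum_{j\ge1}\beta_j\sqrt{\nu_j}\,u_j\Big)^2+\frac12\sum_{j\ge1}\nu_j(u_j-a_j)^2+\langle c,x\rangle,$$

where

$$0<\beta_j\le2^{-j},\qquad s_j=\delta\beta_j^2,\qquad\nu_j\le\delta\,4^{-j-2}e^{-1/s_j}.$$

Stage $k$ changes the gradient by $O(\beta_k+\sqrt{\nu_k})$, so small values give (H1). Along the trajectory of $q_k$, let $L(t)=\int_0^t(u_0-\sum_{j\le k}\beta_j\sqrt{\nu_j}u_j)\,d\tau$. For $1\le j\le k$,

$$h'(u_0)=y^0-t-L,\qquad\dot\theta_j=\nu_j(u_j-a_j),\qquad h'(u_j)=y^0-ts_j+\frac{\beta_jL}{\sqrt{\nu_j}}-\frac{\theta_j}{\nu_j}.$$

Lemma 4.1(i) shows that $\theta_j\ge0$. Let $\Phi(t)=\int_0^t\phi(y^0-\tau)\,d\tau$, so $\Phi\sim\sqrt{2t}$ by (3.5). Since $\dot L\le\dot\Phi$ whenever $L\ge0$, we have $L\le\Phi$. Consequently

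$$u_0\ge\phi(y^0-t-\Phi)\sim(2t)^{-1/2},\qquad u_j\le\phi\Big(y^0-ts_j+\frac{\beta_j\Phi}{\sqrt{\nu_j}}\Big)\sim(2ts_j)^{-1/2}.$$

We have $\sum_j\beta_j\sqrt{\nu_j/s_j}\le\frac14$ and $\frac34\sqrt2>1$. So there is a time $t_*$, independent of $\beta_k$ and $\nu_k$, with

$$L(t)\ge\sqrt t-\beta_k\sqrt{\nu_k}\int_0^tu_k\,d\tau\qquad(t\ge t_*).$$

Take $\nu_k$ so small that $T=(\beta_k^2\nu_k)^{-1}\ge4t_*$. Suppose that $\theta_k<\delta$ on $[0,T]$. Then

$$\int_0^Tu_k\,dt=\frac{\theta_k(T)}{\nu_k}+\int_0^Ta_k\,dt\le2\delta T.$$

On $[T/4,T]$ it follows that $L\ge(\frac12-2\delta)\sqrt T$, and hence $h'(u_k)\ge y^0+(\frac12-4\delta)/\nu_k\ge y^0$. Thus $u_k\ge\frac14$ on that interval, and $\int_0^Tu_k\,dt\ge3T/16>2\delta T$. This contradiction proves (H2).

Here $\mu\{\rho_z\le\epsilon\}\le e^{-1/\epsilon}$ for $\epsilon<\frac14$. The problem is therefore strictly complementary and has every finite order.

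We can now state the classification.

**Theorem 4.6.** *Let $\gamma\ge\frac12$ and fix a row of the table. If $\gamma$ is in the stated range, then for every problem of the class, every trajectory with $x^0$ bounded away from 0 and 1 converges strongly to an optimal solution. Otherwise the class contains a problem whose trajectory from $x^0\equiv\frac14$ has no weak limit.*

| Class of problems (P) | Range |
|---|---|
| all problems | $\gamma<1$ |
| strictly complementary | $\gamma\le1$ |
| order $\kappa$, $0<\kappa<\infty$ | $\gamma<1+\frac12\min\{\kappa,1\}$ |
| uniformly strictly complementary | $\gamma\le\frac32$ |

*Proof.* A problem of order $\kappa$ has $I(z)<\infty$ for some $z\in S$ when $p<2+\kappa$. The convergence claims therefore follow from Theorems 2.8, 3.2 and 3.3.

For the converse, apply Lemma 4.2. Example 4.3 covers the first row. For $2<p<3$, Example 4.4 covers the second row and all orders $\kappa\le p-2$. For $p=3$, Example 4.5 covers the second and third rows. For $p>3$, Example 4.4 covers every row. □

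The examples also restrict what can hold in finite dimensions.

**Corollary 4.7.** *Consider problems in $R^n$, with $n$ arbitrary, $\|Q\|\le1$ and $x^0\equiv\frac14$. For each $\gamma\ge1$, $\mathcal V$ is unbounded over these problems. For each $\gamma\ge\frac32$, (2.7) fails for every constant independent of $n$, $Q$ and $c$.*

*Proof.* The gradient of each $q_k$ is a step function on a fixed uniform dyadic grid, so its trajectory is that of a problem in $R^n$. By Lemma 4.2 the quadratic variations tend to infinity. For $p\ge3$, $I(z)$ stays bounded along the stages of Examples 4.4 and 4.5. Dividing $q_k$ by 4 changes $I(z)$ by a bounded factor. □

## 5 Conclusions

In a fixed dimension, every exponent $\gamma\ge\frac12$ in (1.1) gives convergence [14]. The exponents behave differently as the dimension grows. From a uniformly interior start, the quadratic variation is bounded independently of the problem exactly when $\gamma<1$. For $1\le\gamma<\frac32$ it is controlled by the complementarity margins. For $\gamma>\frac32$, even uniform strict complementarity does not ensure a weak limit in $L^2$. We have treated only the continuous box model. The corresponding questions for the nonnegatively constrained model and for the explicit Euler scheme of [14] are not settled here.
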